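\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\hel}{d_{\mathrm{H}}}
\newcommand{\transp}{^{\mathrm{T}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{\LARGE\bf Replacing selected data by task executions at quadratic cost\\ in multi-task Gaussian process control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data selection methods for learning-based control identify hypothetical measurements that would allow several controllers to meet their constraints. They leave open how these data are to be obtained, and the selected locations may not be reachable at all. We show that they need not be visited. Consider a fully observed system with additive Gaussian noise, which can be reset to the initial states of its tasks and whose unknown dynamics are drawn from a known Gaussian process. Suppose that measurements at given locations would carry $I\geq1$ nats about the dynamics and yield a constraint violation probability of at most $\delta$, averaged over the prior. For $0<\varepsilon\leq\delta$, we present an algorithm that executes each task $\tilde O(\delta I^2/\varepsilon^2)$ times and returns synthetic data with which the same controllers attain $\delta+\varepsilon$. This bound is independent of the horizon and of the number of locations, and requires no smoothness of the kernel, the control laws or the constraints. If the violation probability is specified task by task, the same number of executions suffices in total, however many tasks there are. Data selected in $r$ adaptive stages of $I$ nats each can be replaced by $\tilde O(I^{2r})$ executions of each task, for fixed $r$ and accuracy. Worst-case lower bounds, valid for all learning algorithms, match the first bound up to logarithmic factors when $\delta$ and $\varepsilon/\delta$ are small, and show that the exponent $2r$ is optimal for every $r$.
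\end{abstract}

\section{Introduction}

A learning-based controller rarely needs an accurate model of the entire system. It needs enough data for the tasks at hand. Capone, Lederer, Umlauft and Hirche \cite{capone} make this precise for Gaussian process (GP) models by asking for the smallest set of hypothetical measurements with which several control laws satisfy a chance constraint. They split efficient multi-task exploration into two problems: selecting the measurement locations, and finding an exploration trajectory. Their algorithm addresses the first. However, a physical system cannot be placed in an arbitrary state, and steering it to the selected locations may require the very model that is to be learned. It is therefore not clear that a small hypothetical data set implies any bound on the cost of learning on the real system.

Existing exploration results do not settle this question. Active learning schemes steer GP models towards informative regions \cite{buisson,localized}, but do not bound the number of interactions in terms of a sufficient data set. Task-optimal exploration is understood for finitely parameterized systems with smooth costs \cite{wagenmaker}. Regret bounds for kernel and GP dynamics \cite{kakade,flynn} compete with the optimal policy of the true system. For example, the recent bound of \cite{flynn} is $\tilde O(H\sqrt{\gamma_TT})$ for bounded H\"older kernels, where $H$ is the horizon and $\gamma_T$ is the information gained in $T$ steps. The quantity $\gamma_T$ counts everything that is learned, whether or not the tasks need it, and can be large when the sufficient data set is small. Moreover, there is reason to expect a negative answer. Measuring at arbitrary locations is known in reinforcement learning as access to a generative model, and such access can be superpolynomially or exponentially more powerful than access through episodes \cite{wang,jia}. A recent comparison of access models is given in \cite{access}.

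In this work, we show that the gap is only quadratic if the dynamics are drawn from a known GP, performance is averaged over this prior, and the locations are selected in advance. A hypothetical data set that carries $I\geq1$ nats can be replaced by $\tilde O(I^2)$ executions of each task, at any fixed accuracy (Theorem~\ref{thm:main}). The control laws may depend on the data in any measurable way, so they can contain any estimator and any planner. No reachability or stability is assumed, although we do require resets to the initial states of the tasks. We then determine how the answer changes when later locations may depend on earlier measurements. With a fixed number $r$ of stages, the cost is $\tilde O(I^{2r})$ (Theorem~\ref{thm:stages}). Both exponents are optimal in the worst case (Theorems~\ref{thm:lower1} and~\ref{thm:lower2}). To our knowledge, no comparable reduction from generative to episodic access was known for general GP dynamics.

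Our algorithm samples a compressed version of the missing data from its posterior and hands the decoded sample to the controllers. Sampling a learning target instead of the full model is the idea behind satisficing Thompson sampling \cite{satisficing} and its extension to reinforcement learning \cite{arumugam}, which are the closest earlier methods. Their guarantees involve the information in the target and an information ratio \cite{russo} that has to be bounded for each class of problems. We bound an analogous ratio by the dimension of the target, up to a logarithm, even though the rest of the GP remains unknown and the trajectory depends on it. We then reduce this dimension to nearly the information content by a random sketch. The analysis borrows the use of stopping times from \cite{kakade}, the use of the Hellinger distance between whole trajectories from work such as \cite{foster}, and rejection sampling between statistical models from \cite{brennan,lou}. The lower bounds build on the estimation argument for linear bandits \cite{rusmevichientong} and, for $r>1$, on a nested variant of the combination locks used in \cite{jia,access}.

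Section~\ref{sec:problem} states the problem and Section~\ref{sec:model} describes the probabilistic tools. The algorithm and its guarantees are the subject of Section~\ref{sec:algorithm}. Lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:conclusion} concludes.

\section{Problem Statement}
\label{sec:problem}

As in \cite{capone}, the system is\footnote{We write $|\cdot|$ for the Euclidean norm, $\Id$ for the identity matrix, $\preceq$ for the semidefinite order and $\Phi$ for the standard normal distribution function. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\tilde O$ hides powers of logarithms of the displayed parameters.}
\begin{equation}
\label{eq:system}
x_{t+1}=f(z_t)+g(z_t)+w_t,\qquad z_t=(x_t,u_t),
\end{equation}
with observed state $x_t\in\R^{d_x}$, input $u_t$ and independent noise $w_t\sim\Nor(0,\Id)$. Any known positive definite noise covariance reduces to this case by a change of coordinates. The function $f$ is known and measurable, and $g$ is unknown.

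\begin{assumption}
\label{ass:gp}
The function $g$ is a jointly measurable GP, independent of the noise, with known mean and known matrix-valued kernel $k$.
\end{assumption}

There are $L$ tasks of horizon $H$. Task $j$ consists of an initial state distribution, a control law $u^j(x,\D,t)$ that depends on a data set $\D$, and constraints $h^j_t(z_t)\leq0$ for $t\leq H$.

\begin{assumption}
\label{ass:tasks}
The control laws and constraint functions are measurable. The system can be reset to a fresh, independent initial state of any task.
\end{assumption}

An \emph{episode} is one such reset followed by $H$ steps of \eqref{eq:system}. A \emph{round with data $\D$} consists of one episode of each task under the laws $u^j(\cdot,\D,\cdot)$. All episodes share the same $g$. For a random data set $\D$, the \emph{risk} $R(\D)$ is the probability that some constraint is violated in a fresh round with data $\D$. We write $R_j(\D)$ for the probability that a constraint of task $j$ is violated. As in \cite{capone}, these probabilities are taken over the prior, the data and the round.

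A \emph{design} is a list of locations $\X=(z^{(1)},\dots,z^{(N)})$. Its hypothetical data set is
\[
\D=(\X,y),\qquad y=\big(g(z^{(i)})+w^{(i)}\big)_{i\leq N}\in\R^{d_xN},
\]
where the $w^{(i)}$ are independent standard normal vectors and the known term $f$ has been subtracted. The mutual information between $\D$ and $g$ is
\begin{equation}
\label{eq:info}
I=\tfrac12\log\det(\Id+K_\X),
\end{equation}
where $K_\X$ is the kernel matrix. If $k(z^{(i)},z^{(i)})\preceq\kappa\,\Id$ for all $i$, Hadamard's inequality gives $I\leq\frac12d_xN\log(1+\kappa)$.

The problem studied in \cite{capone} is to find a smallest design with $R(\D)<\delta$. We start where that problem ends. Given $\X$, but not $y$, we aim to produce a data set $\hat\D$ with nearly the same risk, using as few episodes as possible.

\begin{remark}
We do not ask that $\hat\D$ be close to $\D$. This would be impossible in general, since episodes may reveal nothing about some of the values $g(z^{(i)})$.
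\end{remark}

We also consider \emph{$r$-stage designs}, in which the finitely many locations of each stage are a measurable function of the data from earlier stages. Such a design has \emph{at most $I$ nats per stage} if, for every stage and all earlier data, the quantity \eqref{eq:info} computed with the posterior kernel is at most $I$.

\section{Probabilistic Model}
\label{sec:model}

It is convenient to treat episodes, rounds and entire learning procedures alike. An \emph{experiment} $\Ex$ takes an argument $a$ and draws a fresh seed $\omega$ from a fixed distribution. For $t=1,\dots,T$, it chooses a location $z_t$ as a measurable function of $(a,\omega,o_1,\dots,o_{t-1})$ and observes $o_t=g(z_t)+w_t$ with fresh noise. Its \emph{record} is $(\omega,o_1,\dots,o_T)$. A round is an experiment whose argument is a data set and whose seed contains the initial states. Whether a constraint is violated is determined by the argument and the record.

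A \emph{message} is a vector $\theta=v+\zeta\in\R^p$, where $v$ is an affine function of finitely many values of $g$, and $\zeta\sim\Nor(0,\Id)$ is independent of everything else. Its information is $I(\theta)=\frac12\log\det\mathrm{Cov}(\theta)$. The vector $y$ is a message with $I(y)=I$. Our algorithm never observes a message. It only maintains its posterior.

\begin{lemma}
\label{lem:gauss}
Let observations be made at locations that depend only on earlier observations and on randomness independent of $g$, $\theta$ and the noise. Given this history, $(g,\theta)$ is Gaussian, and the covariance $S$ of $\theta$ satisfies $S\succeq\Id$. Given in addition the next location and $\theta=b$, the next observation has law
\begin{equation}
\label{eq:predictive}
o_t\sim\Nor(c_t+A_tb,\Sigma_t),\qquad\Sigma_t\succeq\Id,
\end{equation}
where $c_t,A_t,\Sigma_t$ depend on the history and the location, but not on $b$. Observing $o_t$ increases $S^{-1}$ by $A_t\transp\Sigma_t^{-1}A_t$.
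\end{lemma}
\begin{proof}
As a function of $(g,\theta)$, the likelihood of the history is proportional to $\prod_t\exp(-|o_t-g(z_t)|^2/2)$, just as for fixed locations. Hence the usual Gaussian conditioning formulas apply \cite{rasmussen}. They give \eqref{eq:predictive}, and Bayes' rule applied to \eqref{eq:predictive} gives the update. Finally, $\zeta$ is independent of $g$ and the history, so $S\succeq\Id$.
\end{proof}

We compare distributions in the Hellinger distance, $\hel^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2\leq2$. It is a metric that does not increase under measurable maps. Its square is jointly convex, and is bounded both by the Kullback--Leibler divergence and by twice the total variation distance \cite{tsybakov}. For every event $F$, the triangle inequality in $L^2$ gives
\begin{equation}
\label{eq:event}
\sqrt{P(F)}\leq\sqrt{P'(F)}+\hel(P,P').
\end{equation}
We also use the following consequence of \cite[Lemma~1]{laurent}. If $e_i$ are independent standard normal variables and $\lambda_i\in[0,1]$, then
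\begin{equation}
\label{eq:chi}
\Prob\Big(\sum\nolimits_i\lambda_ie_i^2>2\sum\nolimits_i\lambda_i+3x\Big)\leq e^{-x}\qquad\text{for all }x>0.
\end{equation}

\section{Exploration with Imputed Data}
\label{sec:algorithm}

Algorithm~\ref{alg:main} takes finitely many experiments $\Ex^j$ whose argument is a data set. We will use either a single experiment, namely a round, or $L$ experiments, namely one episode of each task. In every iteration, the algorithm draws a message from its posterior, turns it into a data set by a decoder $\Psi$, and runs an experiment on the real system as if these data had been measured.

\begin{algorithm}
\caption{Exploration with imputed data}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE prior, design $\X$, experiments $\Ex^j$, number of iterations $n$
\STATE Define $\theta=y$ and let $\Psi$ be the identity, or draw the seed $U$ of Lemma~\ref{lem:sketch} and define $\theta=\theta_U$, $\Psi=\Psi_U$, according to which term in the minimum in \eqref{eq:B} is smaller
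\FOR{$i=1,\dots,n$}
\STATE Compute the posterior $\Nor(\mu_i,S_i)$ of $\theta$ given all earlier iterations
\STATE \label{step:select} Choose $j_i$ to maximize $\Gamma_i^j$, the posterior expectation of $\log\det S_i-\log\det S_{i+1}$ if the next two steps are carried out with $\Ex^j$
\STATE Draw $a_i\sim\Nor(\mu_i,S_i)$ and set $\D_i=(\X,\Psi(a_i))$
\STATE Run $\Ex^{j_i}$ with argument $\D_i$ and store the record
\ENDFOR
\RETURN $\hat\D$, drawn uniformly from $\D_1,\dots,\D_n$
\end{algorithmic}
\end{algorithm}

\begin{remark}
With a single experiment, Step~\ref{step:select} is void. The algorithm then needs only linear algebra, sampling and evaluations of the given control laws. With several experiments, $\Gamma_i^j$ is an expectation under a known distribution and requires no system interaction. We take it to be computed exactly.
\end{remark}

\subsection{Theoretical Analysis}

We first show that a wrong message can change the outcome of an experiment only if the experiment is informative about the message. Fix a history as in Lemma~\ref{lem:gauss} and an experiment with argument in $\R^p$. Let $\Pi(b,a)$ be the law of its record when the argument is $a$ and $g$ follows its Gaussian conditional law given the history and $\theta=b$. Let $S$ and $S_+$ be the posterior covariances of $\theta$ before and after the experiment. For fixed $a$, the matrix $S_+$ is a function of the record.

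\begin{lemma}
\label{lem:one}
If $\beta>0$ and $|S^{-1/2}(b-a)|^2\leq\beta$, then
\[
\hel^2\big(\Pi(b,a),\Pi(a,a)\big)\leq4(\beta+1)\,\E_{\Pi(b,a)}\big[\log\det S-\log\det S_+\big].
\]
\end{lemma}
\begin{proof}
Write $P=\Pi(b,a)$ and $P'=\Pi(a,a)$. Both laws use the argument $a$, so the locations and the coefficients in \eqref{eq:predictive} are the same functions of the record under both. Define $J_0=0$ and
\[
J_t=S^{1/2}\Big(\sum_{s\leq t}A_s\transp\Sigma_s^{-1}A_s\Big)S^{1/2},\qquad
\varrho=\E_P\min\{1,\beta\tr J_T\}.
\]
Let $\nu$ be the largest $t\leq T$ with $\beta\tr J_t\leq1$. The trace of $J_t$ is nondecreasing in $t$ and is known before $o_t$ is observed. Hence $\nu$ is a stopping time. Let $\bar P,\bar P'$ be the laws of the truncated record $(\omega,o_1,\dots,o_\nu)$. The chain rule for the Kullback--Leibler divergence and \eqref{eq:predictive} yield
\[
\hel^2(\bar P,\bar P')\leq\frac12\E_P\sum_{t\leq\nu}|\Sigma_t^{-1/2}A_t(b-a)|^2
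\leq\frac12\E_P[\beta\tr J_\nu]\leq\frac\varrho2.
\]
The event $F=\{\nu<T\}$ is determined by the truncated record, and $P(F)\leq\varrho$. Outside $F$, truncation changes nothing. On $F$,
\[
\int_F\big(\sqrt{dP}-\sqrt{dP'}\big)^2\leq P(F)+P'(F)
\leq3P(F)+2\int_F\big(\sqrt{d\bar P}-\sqrt{d\bar P'}\big)^2.
\]
Therefore $\hel^2(P,P')\leq2\hel^2(\bar P,\bar P')+3P(F)\leq4\varrho$.

For $0\leq x\leq1/\beta$ we have $\log(1+x)\geq x/(1+x)\geq\beta x/(\beta+1)$. By monotonicity, $\min\{1,\beta x\}\leq(\beta+1)\log(1+x)$ for all $x\geq0$. The result follows because $1+\tr J_T\leq\det(\Id+J_T)=\det S/\det S_+$, by Lemma~\ref{lem:gauss}.
\end{proof}

The length of the experiment does not appear in this bound, and only information about $\theta$ is counted. Since the total amount of such information is limited, we can sum over the iterations.

\begin{lemma}
\label{lem:sum}
Run the loop of Algorithm~\ref{alg:main} with a fixed message $\theta\in\R^p$ and a fixed measurable decoder $\Psi$. Let $Q_i^j$ be the joint law of $a_i$ and the record of a fresh run of $\Ex^j$ with argument $(\X,\Psi(a_i))$. Let $Q^j$ be the same law with the true $\theta$ in place of $a_i$. Then, for every $j$,
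\[
\sum_{i=1}^n\hel^2(Q_i^j,Q^j)\leq8\big(4p+6\log(2n)+1\big)I(\theta)+1.
\]
\end{lemma}
\begin{proof}
Regard $\Ex^j$ as an experiment with argument in $\R^p$, and let $\Pi_i^j$ be the laws $\Pi$ for the history before iteration $i$. Given this history, $a_i$ is independent of $(g,\theta)$ and has the same law as $\theta$. Writing $[a]$ for the point mass at $a$, we obtain
\[
Q_i^j=\E\big([a_i]\otimes\Pi_i^j(\theta,a_i)\big),\qquad
Q^j=\E\big([\theta]\otimes\Pi_i^j(\theta,\theta)\big)=\E\big([a_i]\otimes\Pi_i^j(a_i,a_i)\big).
\]
By joint convexity, $\hel^2(Q_i^j,Q^j)\leq\E\,\hel^2\big(\Pi_i^j(\theta,a_i),\Pi_i^j(a_i,a_i)\big)$.

Set $\beta=4p+6\log(2n)$. Since $S_i^{-1/2}(\theta-a_i)\sim\Nor(0,2\,\Id)$, inequality \eqref{eq:chi} shows that the condition of Lemma~\ref{lem:one} fails with probability at most $1/(2n)$. Using $\hel^2\leq2$ in that case, and the fact that $\log\det S$ never increases, we get
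\[
\hel^2(Q_i^j,Q^j)\leq4(\beta+1)\E\,\Gamma_i^j+\frac1n\leq4(\beta+1)\E\,\Gamma_i^{j_i}+\frac1n.
\]
Finally, $\sum_i\E\,\Gamma_i^{j_i}=\E[\log\det S_1-\log\det S_{n+1}]\leq2I(\theta)$, because $S_{n+1}\succeq\Id$.
\end{proof}

For $\theta=y$, this bound is of order $d_xNI$ up to a logarithm. The dimension $d_xN$ can be arbitrarily larger than $I$ if the design consists of many weak measurements. These cannot simply be discarded, since together they may hold most of the information. The next result simulates them from a few random projections.

\begin{lemma}
\label{lem:sketch}
Let $\ell=\log(n(I+3))$. There are a random seed $U$, independent of $g$, and for each value of $U$ a message $\theta_U\in\R^p$ and a decoder $\Psi_U$, such that
\[
p\leq C(I+\ell)\ell,\qquad\E\,I(\theta_U)\leq CI\ell,
\]
and the conditional laws of $\Psi_U(\theta_U)$ and $y$ given $g$ have expected total variation distance at most $1/n$.
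\end{lemma}
\begin{proof}
Subtract the prior mean from $y$ and rotate to an eigenbasis of $K_\X$. The decoder will undo both operations. Then $y=(v',v)+\text{standard normal noise}$, where $v'$ and $v$ collect the coordinates with eigenvalues $\lambda_i>1$ and $\lambda_i\leq1$, respectively. As $2I=\sum_i\log(1+\lambda_i)\geq\log2\sum_i\min\{1,\lambda_i\}$, we have $\dim v'\leq3I$ and $\E|v|^2\leq3I$. We keep the noisy copy of $v'$ in the message, and the decoder passes it on. It remains to simulate $\Nor(v,\Id)$.

For a number $x\geq1$ chosen below, set
\[
V=6I+3x,\qquad q=\lceil16Vx\rceil,\qquad\alpha=q^{-1/2}.
\]
Let $U_1,\dots,U_{12q}$ be independent standard normal vectors, and let $s_i=\langle U_i,v\rangle+\sqrt V\zeta_i$ with independent $\zeta_i\sim\Nor(0,1)$. The remaining coordinates of the message are $s_i/\sqrt V$. The decoder accepts index $i$ with probability $\min\{1,e^{\alpha s_i-1}\}$. It outputs $\alpha$ times the sum of the first $q$ accepted vectors $U_i$, or zero if there are fewer than $q$. The seed $U$ consists of the $U_i$ and the uniform variables used for acceptance. We have $p\leq3I+12q$. Since the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks,
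\[
\E\,I(\theta_U)\leq I+12q\,\frac{\E|v|^2}{2V}\leq CIx.
\]

By \eqref{eq:chi}, $|v|^2\leq V$ except with probability $e^{-x}$. Fix such a $g$. The pairs $(U_i,s_i)$ are then independent with a common Gaussian law $P$, and $s_i$ has variance $\sigma^2\leq2V$. Let $P_\alpha$ be the probability measure proportional to $e^{\alpha s}P$. Under $P_\alpha$,
\[
U_i\sim\Nor(\alpha v,\Id),\qquad\alpha s_i\sim\Nor(\alpha^2\sigma^2,\alpha^2\sigma^2),\qquad\alpha^2\sigma^2\leq\frac1{8x}.
\]
Hence $P_\alpha(\alpha s>1)\leq e^{-x}$. The law of an accepted pair is proportional to $\min\{1,e^{1-\alpha s}\}P_\alpha$, so it dominates $P_\alpha$ on $\{\alpha s\leq1\}$. It is therefore within $e^{-x}$ of $P_\alpha$ in total variation. If the $q$ accepted pairs had law $P_\alpha$, the output would have exactly the law $\Nor(q\alpha^2v,q\alpha^2\Id)=\Nor(v,\Id)$.

In an infinite sequence of trials, the accepted pairs are independent and identically distributed. Each trial is accepted with probability at least $P(s\geq0)/e>1/6$. By the Chernoff bound, the first $12q$ trials contain fewer than $q$ acceptances with probability at most $e^{-q/4}\leq e^{-x}$. Given $g$, the output is independent of the noisy copy of $v'$. Altogether, the expected total variation distance is at most $(q+2)e^{-x}\leq C(I+1)x^2e^{-x}$. This is at most $1/n$ if $x$ is a large enough constant multiple of $\ell$.
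\end{proof}

We can now prove the main result. With $\ell=\log(n(I+3))$ and a suitable absolute constant $C$, define
\begin{equation}
\label{eq:B}
B_n=C\Big(1+I\min\big\{d_xN+\log n,\ (I+\ell)\ell^2\big\}\Big).
\end{equation}

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:gp} and~\ref{ass:tasks} hold, and let $\D$ be the hypothetical data set of a design with $N$ locations and information $I$.
\begin{enumerate}
\item[i)] Let $P_i^j$ be the joint law of $\D_i$ in Algorithm~\ref{alg:main} and the record of a fresh run of $\Ex^j$ with argument $\D_i$. Let $P^j$ be the same law for $\D$. Then $\sum_{i=1}^n\hel^2(P_i^j,P^j)\leq B_n$ for every $j$.
\item[ii)] If the only experiment is a round, then the expected number of the $n$ rounds in which a constraint is violated is at most $\big(\sqrt{nR(\D)}+\sqrt{B_n}\big)^2$, and
\[
\sqrt{R(\hat\D)}\leq\sqrt{R(\D)}+\sqrt{B_n/n}.
\]
\item[iii)] If $\Ex^j$ is an episode of task $j$, so that $n$ episodes are used in total, then
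\[
\sqrt{R_j(\hat\D)}\leq\sqrt{R_j(\D)}+\sqrt{B_n/n}\qquad\text{for all }j=1,\dots,L.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
i) If $\theta=y$, this is Lemma~\ref{lem:sum} with $p=d_xN$. Otherwise, let $\tilde P^j$ be defined like $P^j$, but with the data set $(\X,\Psi_U(\theta_U))$. Apply Lemma~\ref{lem:sum} for each value of $U$, map messages to data sets, and average over $U$ using convexity. By Lemma~\ref{lem:sketch},
\[
\sum_{i=1}^n\hel^2(P_i^j,\tilde P^j)\leq CI(I+\ell)\ell^2+1,\qquad\hel^2(\tilde P^j,P^j)\leq\frac2n.
\]
The second inequality holds because the record has the same conditional law given $g$ and the data set in both cases. The triangle inequality completes the proof of i).

ii) Applying \eqref{eq:event} to the event of a violation gives $\sqrt{R(\D_i)}\leq\sqrt{R(\D)}+\hel(P_i^1,P^1)$. By i) and the triangle inequality in $\R^n$,
\[
\Big(\sum_{i=1}^nR(\D_i)\Big)^{1/2}\leq\sqrt{nR(\D)}+\sqrt{B_n}.
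\]
The sum equals both the expected number of rounds with a violation and $nR(\hat\D)$.

iii) The same argument applies to each $R_j$.
\end{proof}

In particular, let $R(\D)\leq\delta$ and $0<\varepsilon\leq\delta$. Then $R(\hat\D)\leq\delta+\varepsilon$ as soon as $n\geq9\delta B_n/\varepsilon^2$, which holds for some
\begin{equation}
\label{eq:rounds}
n=\tilde O\big(\delta(I+1)^2/\varepsilon^2\big).
\end{equation}
If only the individual risks are constrained, this number of episodes serves all $L$ tasks together. This quantifies the benefit of a joint exploration phase that was anticipated in \cite{capone}.

\subsection{Adaptive Designs}

The locations of an adaptive design depend on data that we never see. However, Theorem~\ref{thm:main} does not depend on the length of the experiment, so we may apply it to an experiment that is itself a learning procedure.

\begin{theorem}
\label{thm:stages}
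Let Assumptions~\ref{ass:gp} and~\ref{ass:tasks} hold, let $\D$ be the data set of an $r$-stage design with at most $I$ nats per stage, and let $0<\eta\leq1$. There is a procedure that uses at most $2m^r$ rounds, where
\[
m=\Big\lceil C\,\frac{r^2(I+1)^2}{\eta^2}\log^3\frac{r(I+3)}{\eta}\Big\rceil,
\]
and returns a data set with $\sqrt{R(\hat\D)}\leq\sqrt{R(\D)}+\eta$.
\end{theorem}
\begin{proof}
For $C$ large enough, $m\geq2$ and \eqref{eq:B} gives $\sqrt{B_m/m}\leq\eta/r$ for every one-stage design with information at most $I$. We prove the following by induction on $s\leq r$. For every GP prior, every $s$-stage design with at most $I$ nats per stage, and all control laws, some procedure with $n_s=m+\dots+m^s$ rounds returns a data set whose joint law with the record of a fresh round is within Hellinger distance $s\eta/r$ of the corresponding law for the true data. For $s=0$ there are no data and $n_0=0$.

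Let $s\geq1$. For each value $a$ of the first-stage data, the conditional law of $g$ is a GP, and the remaining stages form an $(s-1)$-stage design. Let $\mathcal A_a$ be the procedure given by the induction hypothesis for this prior, with $a$ inserted in the control laws. All our constructions can be taken measurable in $a$. Define an experiment $\Ex$ with argument $a$ as follows: run $\mathcal A_a$, append its output to $a$, and run one round with the resulting data set. Call this data set, together with the record of the last round, the \emph{result} of $\Ex$.

If $a$ is the true first-stage data, then $g$ has, conditionally on $a$, the prior for which $\mathcal A_a$ was built. By the induction hypothesis and convexity, the law of the result is then within $(s-1)\eta/r$ of the target law. Now run Algorithm~\ref{alg:main} for the first stage, with the single experiment $\Ex$ and $n=m$. By Theorem~\ref{thm:main}~i) and convexity, the result of a uniformly chosen iteration is within a further $\eta/r$. We return the data set of that result. Given $g$ and this data set, a fresh round has the same law as the last round of that iteration, so the claim holds with $n_s=m(n_{s-1}+1)$.

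The theorem follows from \eqref{eq:event} and $n_r\leq2m^r$.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

We now show that the exponents above cannot be improved. A \emph{learner} knows the entire problem except $g$. It performs at most $n$ episodes, choosing tasks and inputs adaptively, and returns one possibly randomized control law for each task. These laws need not belong to the given family. The risk of the learner is their violation probability in a fresh round. Both constructions below have a scalar state and a finite input set, and satisfy Assumptions~\ref{ass:gp} and~\ref{ass:tasks}.

\begin{lemma}
\label{lem:slow}
Let $G\sim\Nor(0,\Id)$, and let a bounded number of observations be made. Suppose that each of them either leaves the posterior of $G$ unchanged, or equals $\langle b,G\rangle$ plus fresh standard normal noise with $|b|^2\leq b_0$. The type and the vector $b$ are determined by the past. If $q$ is the number of observations of the second type, then the posterior mean of $G$ is a martingale whose final value satisfies $\E|\mu|^2\leq b_0\,\E q$.
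\end{lemma}
\begin{proof}
The posterior is Gaussian with covariance $\Sigma\preceq\Id$. An observation of the second type changes its mean by an increment with conditional second moment $|\Sigma b|^2/(1+b\transp\Sigma b)\leq b_0$. Martingale increments are orthogonal.
\end{proof}

\begin{theorem}
\label{thm:lower1}
Let $N,L\geq1$, $0<\delta\leq1/8$ and $0<\varepsilon\leq c\delta$. There are a scalar system with $k(z,z)\leq1$, $L$ tasks of horizon one, and a design with $N$ locations, $I=\frac N2\log2$ and $R(\D)\leq\delta$, such that every learner with risk at most $\delta+\varepsilon$ needs at least $cL\delta N^2/\varepsilon^2$ episodes.
\end{theorem}
\begin{proof}
Let $c_0=\E\,\Phi(|Y|/3)-\frac12>0$ for $Y\sim\Nor(0,2)$, and define $p_0,\gamma,\chi,s$ by
\[
p_0=1-\delta-2\varepsilon=(1-\gamma/2)^L,\qquad\chi=\frac{L\gamma}{1-\gamma/2},\qquad s=\frac{4\varepsilon}{c_0\chi}.
\]
We have $L\gamma/2\leq-\log p_0\leq\chi/2$ and $\gamma/2\leq1-p_0$. For small $c$, it follows that $p_0\geq3/4$, $2\delta\leq\chi\leq4\delta$, $s\leq1$ and $\chi^2s^2\leq\varepsilon/2$.

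Let $G\sim\Nor(0,\Id)$ in $\R^N$ and $u\in\{\pm1\}^N$. Set
\[
g(1,u)=\frac sN\langle G,u\rangle,\qquad g(1+i,u)=G_i\quad(i=1,\dots,N),
\]
and $g=0$ at all other states. Each task starts at $x_0=1$ with probability $\gamma$ and at $x_0=0$ otherwise, and requires $x_1\geq0$. We set $f=0$, except that $f(0,u)=f_0$ with $L\Phi(-f_0)\leq\varepsilon$. Call a round \emph{good} if no task that starts at $1$ fails. If task $j$ applies $u_j$ at state $1$, then a round is good with conditional probability
\begin{equation}
\label{eq:good}
p_0\prod_{j=1}^L\Big(1+\frac{\chi b_j}{L}\Big),\qquad b_j=\Phi\Big(\frac sN\langle G,u_j\rangle\Big)-\frac12.
\end{equation}

The design measures at the states $2,\dots,N+1$, and the control laws apply $u_j=\sign(y)$. Given $y$, we have $G\sim\Nor(y/2,\Id/2)$. Therefore
\[
\E\,b_j=\E\,\Phi\bigg(\frac{s\sum_i|y_i|}{2N\sqrt{1+s^2/(2N)}}\bigg)-\frac12
\geq\E\,\Phi\Big(\frac s{3N}\sum_i|y_i|\Big)-\frac12\geq c_0s,
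\]
where the last step uses the concavity of $\Phi$ on $[0,\infty)$. By Bernoulli's inequality, a round is good with probability at least $p_0(1+4\varepsilon)\geq1-\delta+\varepsilon$. Hence $R(\D)\leq\delta$.

Now consider a learner. Only episodes that start at $1$ are informative, so Lemma~\ref{lem:slow} gives $\E|\mu|^2\leq n\gamma s^2/N$. Given the learner's observations and randomness, $\langle G,u_j\rangle$ is Gaussian with mean at most $\sqrt N|\mu|$. Thus
\[
\E\,b_j\leq\frac{s\,\E|\mu|}{\sqrt N}\leq\frac{s^2\sqrt{n\gamma}}N,\qquad\E\,b_j^2\leq\frac{s^2\,\E|G|^2}N=s^2.
\]
With $\bar b$ the average of the $b_j$, the product in \eqref{eq:good} is at most $e^{\chi\bar b}\leq1+\chi\bar b+\chi^2\bar b^2$. A round is therefore good with probability at most $p_0+\chi s^2\sqrt{n\gamma}/N+\varepsilon/2$. Risk at most $\delta+\varepsilon$ requires this to be at least $p_0+\varepsilon$. Substituting $s$ and using $\gamma\leq\chi/L$, we find
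\[
n\geq\frac{c_0^4\chi^2N^2}{1024\,\gamma\varepsilon^2}\geq\frac{c_0^4L\delta N^2}{512\,\varepsilon^2}.\qedhere
\]
\end{proof}

Since a round has $L$ episodes, this matches \eqref{eq:rounds} in $L$, $I$, $\delta$ and $\varepsilon$ up to logarithmic factors. If $N\geq\log(\delta/\varepsilon^2)$, the first term in the minimum in \eqref{eq:B} matches it on these systems up to a constant.

\begin{remark}
Theorem~\ref{thm:main} fails for general non-Gaussian priors. In the system above, take $L=\gamma=1$ and draw $u^\circ$ uniformly from $\{\pm1\}^N$. For a large constant $A$, let $g(1+i,u)=Au_i^\circ$, and let $g(1,u)$ equal $A$ if $u=u^\circ$ and $-A$ otherwise. The $N$ measurements carry at most $N\log2$ nats and identify $u^\circ$ with high probability. Yet the observations of a learner do not depend on $u^\circ$ until it tries this input, so it needs order $2^N$ episodes.
\end{remark}

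For adaptive designs, we nest problems of the above kind. The design solves them from the outside in, whereas an episode must pass them from the inside out.

\begin{theorem}
\label{thm:lower2}
Let $r\geq1$, $0<\delta\leq1/4$, $\lambda=\log(2Mr/\delta)$, and let the integer $M$ satisfy $M\geq C\lambda$. There are a scalar system with $k(z,z)\leq2r$, one task of horizon $r+1$, and an $r$-stage design with $M$ measurements and $\frac M2\log2$ nats per stage and $R(\D)\leq\delta$, such that every learner with risk at most $1/2$ needs
\[
n\geq\Big(\frac{M^2}{C\lambda}\Big)^r-1
\]
episodes.
\end{theorem}
\begin{proof}
Set $\vartheta=\sqrt{32\lambda}$ and $s=6\vartheta$. For $C$ large enough, $s^2\leq M$. Consider the tree whose nodes are the words of length at most $r$ over the alphabet $\{\pm1\}^M$. Each inner node $v$, including the root, carries a vector $G_v\sim\Nor(0,\Id)$ in $\R^M$. Its child $va$ has the score
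\[
Z_{va}=\frac sM\langle G_v,a\rangle+\xi_{va},\qquad\xi_{va}\sim\Nor(0,1),
\]
where all $G_v$ and $\xi_{va}$ are independent. A \emph{test} of a node $v$ observes $\sqrt rZ_v+w$ with fresh noise $w$, and is passed if this value is at least $2\sqrt r\vartheta$. In an episode, the first input selects a leaf. The nodes on the path from this leaf towards the root are then tested in order of decreasing depth, until a test fails. The task is to pass all $r$ tests.

\emph{Realization as a system.} Divide $\R$ into cells of width $W$, and call the signed distance of a state from the center of its cell its offset. Choose a start cell, a dead cell, a cell $(v,i)$ for each leaf $v$ and $0\leq i\leq r$, and a probe cell for each coordinate of each $G_v$. The task starts at the center of the start cell. In that cell $g=0$, and $f$ maps the input $v$ to the center of $(v,r)$. Suppose that the state is in $(v,i)$ with $i\geq1$, and that $i=r$ or the offset is at least $2\sqrt r\vartheta$. Then $f$ is the center of $(v,i-1)$, and $g$ is $\sqrt r$ times the score of the length-$i$ prefix of $v$. In all other cases $f$ is the center of the dead cell and $g=0$, except that on a probe cell $g$ equals the corresponding coordinate. The constraint requires $x_{r+1}$ to lie in a cell $(v,0)$ with offset at least $2\sqrt r\vartheta$.

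This implements the tests as long as $|g+w|<W/2$ at every step. Since $g$ takes finitely many Gaussian values, we can choose $W$ so that this holds throughout $M^{2r}$ episodes with probability at least $1-\delta/2$, whatever the inputs.

\emph{The design.} Starting at the root, each stage measures the $M$ coordinates of $G_v$, obtains $y$, and moves to the child $v\sign(y)$. The control law selects the final leaf. For each node on this path, $Z+w/\sqrt r$ is distributed as
\[
\frac s{2M}\sum_{i=1}^M|y_i|+\Big(\frac{s^2}{2M}+1+\frac1r\Big)^{1/2}e_0,
\]
with independent $y_i\sim\Nor(0,2)$ and $e_0\sim\Nor(0,1)$. This is a $\sqrt3$-Lipschitz function of a standard normal vector, with mean $s/\sqrt\pi\geq3\vartheta$. A $\Lambda$-Lipschitz function of this kind falls below its mean by $x$ with probability at most $e^{-x^2/(2\Lambda^2)}$ \cite[Theorem~5.6]{boucheron}. Each test thus fails with probability at most $e^{-\vartheta^2/6}\leq\delta/(2r)$, and $R(\D)\leq\delta$.

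\emph{A query game.} Call a node \emph{open} if its score is at least $\vartheta$. A player queries nodes other than the root, each at most once, and learns their exact scores. An inner node is \emph{unlocked} once one of its children has been found open. The player may query at most $n+1$ leaves, and may query an inner node only after it is unlocked.

Let $q_v$ be the number of queried children of an inner node $v$, and let $\mu_v$ be the current posterior mean of $G_v$. Only queries of children of $v$ affect this posterior. By Lemma~\ref{lem:slow} and Doob's maximal inequality, $|\mu_v|$ ever exceeds $\sqrt M/12$ with probability at most $144s^2M^{-2}\E q_v$. While $|\mu_v|\leq\sqrt M/12$, the score of a newly queried child is conditionally Gaussian with mean at most $\vartheta/2$ and variance at most $2$. That child is then open with probability at most $e^{-\vartheta^2/16}\leq M^{-2}$. Consequently,
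\[
\Prob(v\text{ is unlocked})\leq\rho\,\E q_v,\qquad\rho=\frac{144s^2+1}{M^2}.
\]
Let $m_i$ be the expected number of queried nodes at depth $i\geq1$, and let $m_0$ be the probability that the root is unlocked. Summing over the nodes at depth $i-1$ gives $m_{i-1}\leq\rho\,m_i$. Hence $m_0\leq\rho^r(n+1)$.

\emph{Reduction to the game.} We may assume $n+1\leq M^{2r}$, since otherwise the claim holds. A player can simulate the $n$ episodes of a learner, and one further episode with the returned control law, by generating the noise itself and querying scores when they are first needed. It gives up if $|g+w|\geq W/2$ at some step, or if the noise in a test exceeds $\sqrt r\vartheta$. This happens with probability at most $\delta/2+rM^{2r}e^{-16r\lambda}\leq1/4$. Until then, only open nodes pass their tests, so all queries are allowed. If the player does not give up and the last episode succeeds, the root is unlocked. A risk of at most $1/2$ therefore implies $\rho^r(n+1)\geq1/4$. Thus $n+1\geq(4\rho)^{-r}$, and $4\rho\leq C\lambda/M^2$.
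\end{proof}

Taking $\delta=1/4$ and $\eta=1/5$, Theorems~\ref{thm:stages} and~\ref{thm:lower2} show that the worst-case cost of replacing an $r$-stage design is $I^{2r}$ up to logarithmic factors, for every fixed $r$. If instead $M$ is a large multiple of $\log r$, then a design with $N=rM$ adaptive measurements can be worth $\exp(\Omega(N/\log N))$ episodes. Thus the restriction in \cite{capone} to locations selected in advance has a real benefit: without a limit on adaptivity, no polynomial bound holds even for GP dynamics.

\section{Conclusion and Future Work}
\label{sec:conclusion}

Under a known GP prior and with resets, a data set selected in advance for several control tasks can be replaced by executions of the tasks themselves. The cost is quadratic in the information content of the data, up to logarithmic factors, and this is optimal in the worst case. Each additional stage of adaptive selection raises the exponent by two.

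Our guarantees are averages over a correctly specified prior, and they bound the number of constraint violations during learning without excluding them. Whether a similar reduction holds uniformly over a ball in a reproducing kernel Hilbert space remains open. In addition, our lower bounds use discontinuous kernels, so they leave room for smaller exponents under specific smooth kernels.

\begin{thebibliography}{99}

\bibitem{capone} A.~Capone, A.~Lederer, J.~Umlauft, and S.~Hirche, ``Data selection for multi-task learning under dynamic constraints,'' arXiv:2005.03270, 2020.

\bibitem{buisson} M.~Buisson-Fenet, F.~Solowjow, and S.~Trimpe, ``Actively learning Gaussian process dynamics,'' in \emph{Learning for Dynamics and Control}, 2020.

\bibitem{localized} A.~Capone \emph{et al.}, ``Localized active learning of Gaussian process state space models,'' in \emph{Learning for Dynamics and Control}, 2020.

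\bibitem{wagenmaker} A.~Wagenmaker, G.~Shi, and K.~Jamieson, ``Optimal exploration for model-based RL in nonlinear systems,'' in \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem{kakade} S.~Kakade, A.~Krishnamurthy, K.~Lowrey, M.~Ohnishi, and W.~Sun, ``Information theoretic regret bounds for online nonlinear control,'' in \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{flynn} H.~Flynn, J.~Watson, I.~Posner, and J.~Peters, ``Posterior sampling reinforcement learning with Gaussian processes for continuous control: Sublinear regret bounds for unbounded state spaces,'' arXiv:2603.08287, 2026.

\bibitem{wang} Y.~Wang, R.~Wang, and S.~M. Kakade, ``An exponential lower bound for linearly-realizable MDPs with constant suboptimality gap,'' arXiv:2103.12690, 2021.

\bibitem{jia} Z.~Jia, G.~Li, A.~Rakhlin, A.~Sekhari, and N.~Srebro, ``When is agnostic reinforcement learning statistically tractable?'' arXiv:2310.06113, 2023.

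\bibitem{access} A.~Krishnamurthy, G.~Li, and A.~Sekhari, ``The role of environment access in agnostic reinforcement learning,'' arXiv:2504.05405, 2025.

\bibitem{satisficing} D.~Russo and B.~Van~Roy, ``Satisficing in time-sensitive bandit learning,'' \emph{Mathematics of Operations Research}, vol.~47, no.~4, 2022.

\bibitem{arumugam} D.~Arumugam and B.~Van~Roy, ``Deciding what to model: Value-equivalent sampling for reinforcement learning,'' in \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem{russo} D.~Russo and B.~Van~Roy, ``An information-theoretic analysis of Thompson sampling,'' \emph{Journal of Machine Learning Research}, vol.~17, no.~68, 2016.

\bibitem{foster} D.~J. Foster, A.~Block, and D.~Misra, ``Is behavior cloning all you need? Understanding horizon in imitation learning,'' in \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem{brennan} M.~Brennan, G.~Bresler, and W.~Huleihel, ``Reducibility and computational lower bounds for problems with planted sparse structure,'' in \emph{Conference on Learning Theory}, 2018.

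\bibitem{lou} M.~Lou, G.~Bresler, and A.~Pananjady, ``Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs,'' arXiv:2510.07250, 2025.

\bibitem{rusmevichientong} P.~Rusmevichientong and J.~N. Tsitsiklis, ``Linearly parameterized bandits,'' \emph{Mathematics of Operations Research}, vol.~35, no.~2, 2010.

\bibitem{rasmussen} C.~E. Rasmussen and C.~K.~I. Williams, \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.

\bibitem{tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{laurent} B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Annals of Statistics}, vol.~28, no.~5, 2000.

\bibitem{boucheron} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

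\end{thebibliography}

\end{document}
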